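# The Price of Coherence in Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries to Hybrid MKNF knowledge bases under the well-founded semantics are commonly answered by compiling the ontology into rules. These rules must enforce *coherence*: an atom that the ontology refutes has to become false by default. We ask how large they must be. We fix the TBox, measure ground size over $n$ individuals, and require the compiled rules to be independent of the user's program. Default negation, auxiliary atoms and preprocessing are unrestricted.

Up to polylogarithmic factors, the worst-case size needed to preserve the well-founded MKNF model is $n^3$ for $\mathcal{ELH}_\bot$, and $n^4$ once range restrictions are added. Without $\bot$, size $O(n^2)$ suffices for both. For $\mathcal{EL}^+$, preserving the model needs size at least $n^4/\mathrm{polylog}\,n$, so the cubic oracle proposed for SLG($\mathcal O$) has no cubic repair. If classically negated queries are to be answered too, the exact exponent for $\mathcal{EL}^+$ is five. All lower bounds are unconditional.

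## 1. Introduction

Hybrid MKNF knowledge bases [Motik and Rosati 2010] join an open-world ontology with closed-world rules. Their well-founded semantics [Knorr et al. 2011] can be queried top-down by the procedure SLG($\mathcal O$) of Alferes, Knorr and Swift [2010], which consults the ontology through an oracle. For $\mathcal{EL}^+$, these authors give the oracle as a logic program, computed once from the ontology and then run together with the user's rules. The reasoner NoHR [Ivanov et al. 2013] has the same architecture and remains in use [Sheela et al. 2026].

The delicate part of such a program is coherence. For each ontology atom $H$, a marker $NH$ signals that $\neg H$ is entailed and blocks the rules for $H$. The $\mathcal{EL}^+$ oracle derives markers by contraposing the axioms with right-hand side $\bot$. Its rules have at most three variables, so their grounding is cubic. However, contraposition misses some consequences.

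**Example 1.1.** Consider the knowledge base

$$C\sqcap F\sqsubseteq D,\quad C\sqcap D\sqsubseteq\bot,\quad F(a),\qquad C(a)\leftarrow\mathbf{not}\,u,\quad u\leftarrow\mathbf{not}\,C(a).$$

The ontology entails $\neg C(a)$, so $u$ is true in the well-founded MKNF model. In the translation of Alferes et al. [2010, Section 6.3], the only rule for $NC(a)$ has body $D(a)$, which is undefined. Hence $u$ stays undefined, contrary to the equivalence stated there. Contraposing the first axiom as well changes nothing.

One might expect a better choice of rules, or more preprocessing, to fix this at little cost. We therefore ask: *how large must a correct set of rules for an ontology be?* We show that coherence can cost as much as running one copy of the ontology for every ground atom, even if the compiled rules use recursion through negation. In particular, no scheme with three variables per rule and $O(n)$ constants is correct for $\mathcal{EL}^+$. Theorem 2.2 lists the bounds.

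### The gist of the approach

The upper bounds assume each atom in turn and look for a contradiction (Section 3).

For the lower bounds, we use that the user's program can make an atom either true or undefined. The compiled rules respond monotonically to this choice, so they act as a monotone circuit with two nested fixpoints. Unrolling the fixpoints would lose a polynomial factor, which is the very quantity we want to determine. Section 4 extends Razborov's approximation method to such circuits with only polylogarithmic loss.

A second difficulty is specific to Hybrid MKNF. The alternating fixpoint describes a model only if all non-false atoms are *jointly* consistent with the ontology. If only the model has to be preserved, we therefore cannot test many unrefuted atoms at once. We instead ask whether all hypotheses are refuted or exactly one survives. Section 5 proves a tight bound for a problem of this form, and Section 6 encodes it in ontologies.

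## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. The symbols $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors.

### 2.1 Description Logics

An ontology $\mathcal O$ consists of a TBox $\mathcal T$ and an ABox of atomic assertions over a set $\Delta$ of $n$ individuals. A *DL-atom* is a ground atom over $\Delta$ whose predicate occurs in $\mathcal T$; assertions are DL-atoms. We consider four languages, given in normal form. Here $C,C',D$ are concept names, $\top$ or $\bot$.

- $\mathcal{ELH}_\bot$ has the axioms $C\sqsubseteq D$, $C\sqcap C'\sqsubseteq D$, $\exists R.C\sqsubseteq D$, $C\sqsubseteq\exists R.D$ and $R\sqsubseteq S$.
- $\mathcal{ELH}^r_\bot$ adds range restrictions $\mathrm{ran}(R)\sqsubseteq D$.
- $\mathcal{EL}^+$ adds role chains $R_1\circ R_2\sqsubseteq S$ to $\mathcal{ELH}_\bot$.
- $\mathcal{RL}^\sqcap$ is $\mathcal{EL}^+$ with role conjunctions $R_1\sqcap R_2\sqsubseteq S$ and without the axioms $C\sqsubseteq\exists R.D$.

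Nested left-hand sides abbreviate their usual normalization with fresh names [Baader et al. 2005].

### 2.2 Well-founded Semantics of Hybrid MKNF Knowledge Bases

Let $\mathcal P$ be a ground normal program over $\Delta$, and let $\mathsf{KA}$ be its set of atoms. For $S\subseteq\mathsf{KA}$, delete the rules containing some $\mathbf{not}\,B$ with $B\in S$, and drop the remaining negative literals. Then $\Gamma(S)$ is the least subset of $\mathsf{KA}$ closed under the resulting rules and under entailment together with $\mathcal O$. The set $\Gamma'(S)$ is defined in the same way, after also deleting each rule whose head $H$ satisfies $\mathcal O\cup S\models\neg H$. Both operators are antitone. The true and the non-false atoms are

$$\mathbf P_\omega=\mathrm{lfp}(\Gamma\Gamma'),\qquad \mathbf N_\omega=\Gamma'(\mathbf P_\omega).$$

We call $(\mathcal O,\mathcal P)$ *admissible* if $\Gamma$ and $\Gamma'$ agree at $\mathbf P_\omega$ and at $\mathbf N_\omega$, and $\mathcal O\cup\mathbf N_\omega$ is satisfiable. The first condition is the consistency test of Knorr et al. [2011]. The second is needed for the two sets to describe a three-valued MKNF interpretation (cf. [Liu and You 2017]). In the admissible case $\mathbf N_\omega$ is a fixpoint of $\Gamma\Gamma'$, so $\mathbf P_\omega\subseteq\mathbf N_\omega$.

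The *doubled program* $\mathcal P^d$ [Alferes et al. 2010] replaces each rule $H\leftarrow\vec A,\mathbf{not}\,\vec B$ by

$$H\leftarrow\vec A,\mathbf{not}\,\vec B^d\qquad\text{and}\qquad H^d\leftarrow\vec A^d,\mathbf{not}\,\vec B,\mathbf{not}\,NH,$$

where the last literal is present only if $H$ is a DL-atom.

### 2.3 Translations and Oracles

**Definition 2.1.** Let $Q$ be a ground normal program over the DL-atoms, their doubles, their markers, and auxiliary atoms that user programs do not mention. It is a *translation* of $\mathcal O$ if, for every admissible $(\mathcal O,\mathcal P)$, the well-founded model of $\mathcal P^d\cup Q$ satisfies:

1. for $A\in\mathsf{KA}$, $A$ is true iff $A\in\mathbf P_\omega$, and $A^d$ is false iff $A\notin\mathbf N_\omega$.

It is an *oracle* for $\mathcal O$ if in addition:

2. for every DL-atom $H$, $NH$ is true iff $\mathcal O\cup\mathbf P_\omega\models\neg H$.

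The size $|Q|$ is the number of atom occurrences in $Q$.

Condition 2 reflects the correctness theorem for SLG($\mathcal O$), which covers classically negated queries. A translation may use the markers in any way, or not at all. In both cases $Q$ may depend arbitrarily on $\mathcal O$ and $\Delta$.

**Theorem 2.2.** *The following size bounds hold. Each upper bound holds for every fixed TBox of the language and every ABox. Each lower bound holds for one fixed TBox and, for all large $n$, a suitable ABox consistent with it.*

| Language | Oracles, no $\bot$ | Translations | Oracles |
|---|---|---|---|
| $\mathcal{ELH}_\bot$ | $O(n^2)$ | $\tilde\Theta(n^3)$ | $\tilde\Theta(n^3)$ |
| $\mathcal{ELH}^r_\bot$ | $O(n^2)$ | $\tilde\Theta(n^4)$ | $\tilde\Theta(n^4)$ |
| $\mathcal{EL}^+$ | $O(n^3)$ | $\tilde\Omega(n^4)$, $O(n^5)$ | $\tilde\Theta(n^5)$ |
| $\mathcal{RL}^\sqcap$ | $O(n^3)$ | $\tilde\Theta(n^5)$ | $\tilde\Theta(n^5)$ |

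This combines Theorems 3.2, 6.3, 6.4 and 6.5 below.

## 3. Oracles by Hypothetical Reasoning

We start from a standard positive program $\Pi$ (cf. [Krötzsch 2011]), treating $\top$ and $\bot$ as predicates. It contains the ABox and $\top(a)$ for $a\in\Delta$. An axiom $C\sqsubseteq\exists R.D$ receives its own fresh constant $e$ and three rules with body $C(x)$ and heads $R(x,e)$, $D(e)$ and $\top(e)$. Every other axiom is read directly as a rule. The ground size of $\Pi$ is $O(n^3)$, and $O(n^2)$ without role chains.

**Lemma 3.1.** *Let $S$ be a set of DL-atoms. Then $\mathcal O\cup S$ is unsatisfiable iff $\Pi\cup S$ derives some $\bot(u)$. If it is satisfiable, it entails exactly the DL-atoms that $\Pi\cup S$ derives.*

*Proof.* If no $\bot(u)$ is derived, the least model, on the constants satisfying $\top$, is a model of $\mathcal O\cup S$. This gives completeness.

For soundness, let $\mathcal I$ be a model of $\mathcal O\cup S$. Put $\|a\|=\{a^{\mathcal I}\}$ for $a\in\Delta$. For the constant $e$ of $C\sqsubseteq\exists R.D$, let $\|e\|$ consist of the elements of $D^{\mathcal I}$ that have an $R$-predecessor. Each rule preserves the following invariant.

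- Every constant $u$ in a derived atom has $\|u\|\neq\emptyset$.
- If $C(u)$ is derived, then $\|u\|\subseteq C^{\mathcal I}$.
- If $R(u,v)$ is derived, every element of $\|u\|$ has an $R$-successor in $\|v\|$. Without role chains, every element of $\|v\|$ also has an $R$-predecessor.

The last clause handles ranges. Role conjunctions occur only when all sets $\|u\|$ are singletons. ∎

For a set $\eta$ of atoms, the *copy for $\eta$* consists of $\Pi\cup\eta$ with each atom $B$ renamed to a fresh atom $B^\eta$, together with $B^\eta\leftarrow B$ for all DL-atoms $B$. Let $Q_{\mathcal O}$ consist of:

- $\Pi$, and the program $\Pi^d$ obtained by replacing each of its atoms by its double;
- for each DL-atom $H$, the copy for $\{H\}$ and the rules $NH\leftarrow\bot(u)^{\{H\}}$.

**Theorem 3.2.** *The upper bounds of Theorem 2.2 are attained, without logarithmic factors, by negation-free oracles.*

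*Proof.* We first show that $Q_{\mathcal O}$ is an oracle. Let $(\mathcal O,\mathcal P)$ be admissible. Call an atom *plain* if it is not a double; markers and the atoms of copies are plain. In $\mathcal P^d\cup Q_{\mathcal O}$, positive dependencies stay within one kind of atom, and negative dependencies change the kind.

For a set $Y$ of doubles, let $\alpha(Y)$ be the least model of the reduct by $Y$ of the rules with plain heads. Define $\beta(X)$ symmetrically. By the alternating fixpoint construction [Van Gelder 1989], the true plain atoms form $X^*=\mathrm{lfp}(\alpha\beta)$, and the non-false doubles form $\beta(X^*)$.

Put $Y^\circ=\{A\in\mathsf{KA}:A^d\in Y\}$. Call $X$ *exact for $S$* if $X\cap\mathsf{KA}=S$ and the markers in $X$ are precisely the $NH$ with $\mathcal O\cup S\models\neg H$. Let $\Gamma''$ delete the same rules as $\Gamma'$, but close under $\Pi$ in place of entailment. It is antitone. Lemma 3.1 gives:

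- $\Gamma''(S)\subseteq\Gamma'(S)$ for all $S$, and $\Gamma''(\mathbf P_\omega)=\mathbf N_\omega$;
- if $\mathcal O\cup\Gamma(Y^\circ)$ is satisfiable, then $\alpha(Y)$ is exact for $\Gamma(Y^\circ)$;
- if $X$ is exact for $S$, then $\beta(X)^\circ=\Gamma''(S)$.

Let $X_0$ be $\alpha$ applied to all doubles, and let $X_{i+1}=\alpha\beta(X_i)$. This sequence converges to $X^*$, and $X_0$ is exact for $S_0=\Gamma(\mathsf{KA})\subseteq\mathbf P_\omega$.

If $X_i$ is exact for $S_i\subseteq\mathbf P_\omega$, then $\mathbf N_\omega\subseteq\Gamma''(S_i)\subseteq\Gamma'(S_i)$. So $S_{i+1}=\Gamma\Gamma''(S_i)$ satisfies $\Gamma\Gamma'(S_i)\subseteq S_{i+1}\subseteq\mathbf P_\omega$, and $X_{i+1}$ is exact for it. Hence $X^*$ is exact for $\mathbf P_\omega$, and $\beta(X^*)^\circ=\mathbf N_\omega$. These are conditions 1 and 2.

There are $O(n^2)$ copies, and none is needed if $\bot$ does not occur. This gives all bounds except the cubic one for $\mathcal{ELH}_\bot$.

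In that language, a hypothesis $R(a,b)$ affects concepts only through rules $D(a)\leftarrow R'(a,b),C(b)$, where $R'$ is $R$ or a super-role of $R$. Replace the copies for role atoms by the $O(n)$ copies for $\tau(a)=\{D(a):D\in\tau\}$, where $\tau$ ranges over sets of unary predicates. For each $H=R(a,b)$, add a fact $[H,\emptyset]$ and, for all such rules and all $\tau,u$,

$$[H,\tau\cup\{D\}]\leftarrow[H,\tau],\,C(b)^{\tau(a)}\qquad\qquad NH\leftarrow[H,\tau],\,\bot(u)^{\tau(a)}.$$

These rules replay the uses of $H$ one at a time, so they derive the same markers. The total size is $O(n^3)$. ∎

## 4. Approximating the Well-founded Semantics

### 4.1 Programs with Switches

A *switch program* is a ground normal program with distinguished atoms $x_e$, $e\in\mathcal E$, that occur only positively and only in bodies. For $T\subseteq U\subseteq\mathcal E$, make $x_e$ true for $e\in T$, undefined for $e\in U\setminus T$, and false otherwise. Let $\mathrm{True}(T,U)$ be the set of atoms then true in the well-founded model, and put $\mathrm{True}(T)=\mathrm{True}(T,\mathcal E)$.

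Take Boolean variables $\mathsf t_A,\mathsf f_A$ for each atom $A$. With the outer operators ranging over the rules $A\leftarrow\mathcal B^+,\mathbf{not}\,\mathcal B^-$, put

$$\mathsf t'_A=\bigvee\Big(\bigwedge_{B\in\mathcal B^+}\mathsf t_B\wedge\bigwedge_{B\in\mathcal B^-}\mathsf f_B\Big),\qquad \mathsf f'_A=\bigwedge\Big(\bigvee_{B\in\mathcal B^+}\mathsf f_B\vee\bigvee_{B\in\mathcal B^-}\mathsf t_B\Big).$$

For $A=x_e$, let instead $\mathsf t'_A$ be the input "$e\in T$" and $\mathsf f'_A$ the constant "$e\notin U$". This is a monotone circuit with binary gates. Its *wires* are its inputs, variables, constants and gates. Their number $s$ is linear in the size of the program.

Let $\mathsf t^0=0$. Let $\mathsf f^i$ be the greatest fixpoint of $\mathsf f\mapsto\mathsf f'(\mathsf t^i,\mathsf f)$, and let $\mathsf t^{i+1}=\mathsf t'(\mathsf t^i,\mathsf f^i)$. This alternates greatest unfounded sets with immediate consequences [Van Gelder et al. 1991], so $\mathsf t^s$ describes $\mathrm{True}(T,U)$. By monotonicity,

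$$\mathrm{True}(T)\subseteq\mathrm{True}(T,T).\tag{1}$$

In Sections 4 and 5 we take $U=\mathcal E$. Let $Z_i(T)$ be the set of wires that are true at $(\mathsf t^i,\mathsf f^i)$. These sets increase with $i$.

### 4.2 Closed Families

An *$r$-sunflower* consists of $r$ distinct sets whose pairwise intersections all equal one set, the *core*. The parts outside the core are the *petals*. By Erdős and Rado [1960], any family of more than $(l+1)!\,r^l$ sets of size at most $l$ contains an $r$-sunflower.

Throughout, $l$, $\kappa$ and $\gamma>0$ are constants, $m$ is large, and $s\le m^\kappa$. Put $r=\lceil(4\kappa+2)\gamma^{-1}\log_2m\rceil$.

**Definition 4.1.** A *test space* consists of:

- a downward closed family $\mathcal W$ of at most $m^\kappa$ sets of size at most $l$, called *terms*;
- a term $W_e$ for each switch $e$;
- a random nonempty downward closed family $\chi\subseteq\mathcal W$.

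We require, for every $r$-sunflower of terms, that $\chi$ contains the core but none of the $r$ sets with probability at most $2^{-\gamma r}$. We put $T_\chi=\{e:W_e\in\chi\}$.

A family of terms is *closed* if it is upward closed in $\mathcal W$ and contains the core of each of its $r$-sunflowers. The closed families form a lattice, in which meet is intersection and join is the closure of the union. The minimal members of a closed family contain no $r$-sunflower, so there are at most $M=(l+1)!\,r^l$ of them. Put $L=(l+1)M^{l+1}$, which is polylogarithmic in $m$.

**Lemma 4.2.** *In a chain $\Phi_0\supseteq\Phi_1\supseteq\cdots$ of closed families, at most $L$ terms are minimal in some $\Phi_j$. In particular, the chain has at most $L$ strict steps.*

*Proof.* Arrange these terms in a forest whose roots are the minimal members of $\Phi_0$. A term that first becomes minimal in $\Phi_{j+1}$ properly contains a minimal member $W$ of $\Phi_j$, and $W\notin\Phi_{j+1}$. Make it a child of $W$. Since $W$ leaves the chain only once, it has at most $M$ children. The forest has at most $M$ roots and depth at most $l$. Finally, each strict step removes a minimal member. ∎

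Now evaluate the circuit in this lattice. Read $\wedge$ and $\vee$ as meet and join, $0$ and $1$ as $\emptyset$ and $\mathcal W$, and the input "$e\in T$" as $\{W\in\mathcal W:W\supseteq W_e\}$. Let $\Psi=(\Psi_A)_A$ be the limit of the outer iteration.

Keep $\mathsf t=\Psi$ fixed and run the inner iteration again, starting with $\mathsf f_A=\mathcal W$ for all $A$. Let $\Phi_{w,j}$ be the value of wire $w$ after $j$ updates of $\mathsf f$. For each $w$ these values form a decreasing chain. By Lemma 4.2 they are stable from $J=sL$ on, and $\Phi_{\mathsf t'_A,J}=\Psi_A$.

**Lemma 4.3.** *With probability at least $1-1/m$, every atom $A$ with $\chi\cap\Psi_A\neq\emptyset$ belongs to $\mathrm{True}(T_\chi)$.*

*Proof.* Unroll both iterations $J$ times. This gives an acyclic circuit with at most $s(J+1)^2$ gates that computes the limit both over $\{0,1\}$ and in the lattice.

Each join is obtained from a union in at most $|\mathcal W|$ steps, each adding the core of one sunflower and its supersets. The probability that $\chi$ contains the core, but no set, of one of these sunflowers is at most $s(J+1)^2|\mathcal W|\,2^{-\gamma r}\le1/m$.

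Outside this event, $\chi$ intersects a computed join only if it intersects one of the arguments. By induction on the unrolled circuit, every wire whose family intersects $\chi$ is true on $T_\chi$. ∎

Unrolling is harmless here, because its size affects only the constant in $r$. In the opposite direction we must avoid it, and we use only the single chain $\Phi_{w,j}$.

### 4.3 Defects

A set $x$ *satisfies* a family if it contains one of its members. Fix $T$ and a set $x$ such that $W_e\subseteq x$ for all $e\in T$.

A *slot* is a triple $(i,j,w)$ with $0\le i\le s$, $0\le j\le J$ and $w$ a wire. Slots are ordered lexicographically, with wires in topological order. A slot is a *defect* if $w\in Z_i(T)$ but $x$ does not satisfy $\Phi_{w,j}$.

A *bad set* of an $\wedge$-gate $w=u\wedge v$ is a union $W\cup W'$ that is not a term, where $W$ and $W'$ are minimal in $\Phi_{u,j}$ and $\Phi_{v,j}$ for some $j$. By Lemma 4.2, each gate has at most $L^2$ bad sets.

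**Lemma 4.4.** *If $A\in\mathrm{True}(T)$ and $x$ does not satisfy $\Psi_A$, there is a defect. Whenever there is a defect, the first one is at an $\wedge$-gate, and $x$ contains a bad set of that gate.*

*Proof.* For the first claim, take the slot $(s,0,\mathsf t_A)$.

Let $(i,j,w)$ be the first defect. The wire $w$ is neither a constant nor an input, by the assumption on $x$. The following cases are also impossible.

- If $w=\mathsf t_B$, then $i\ge1$, and $(i-1,J,\mathsf t'_B)$ is an earlier defect.
- If $w=\mathsf f_B$, then $j\ge1$. As $\mathsf f^i$ is a fixpoint, $(i,j-1,\mathsf f'_B)$ is an earlier defect.
- If $w$ is an $\vee$-gate, one argument lies in $Z_i(T)$ and gives an earlier defect.

So $w=u\wedge v$ with $u,v\in Z_i(T)$. Then $x$ contains minimal members $W$ of $\Phi_{u,j}$ and $W'$ of $\Phi_{v,j}$. If $W\cup W'$ were a term, it would belong to $\Phi_{w,j}$. ∎

## 5. Two Hard Problems for Switch Programs

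### 5.1 Extending Pairs to Cliques

Let $V_1,\dots,V_5$ be disjoint sets of size $m$. The switches are the edges between different parts, except those between $V_4$ and $V_5$. An edge set $T$ *extends* $(a,b)\in V_4\times V_5$ if, for some $(c_1,c_2,c_3)\in V_1\times V_2\times V_3$, it contains all nine switches on $\{c_1,c_2,c_3,a,b\}$.

**Theorem 5.1.** *Suppose a switch program has atoms $o_{ab}$ such that $o_{ab}\in\mathrm{True}(T)$ iff $T$ extends $(a,b)$. Then its size is $\tilde\Omega(m^5)$.*

*Proof.* We may assume $s\le m^5$. Let the terms be the sets of at most four vertices from distinct parts, and let $W_e=e$. Colour the vertices independently and uniformly with four colours, and let $\chi$ consist of the terms without a repeated colour. Given an injective colouring of a core, each petal extends it injectively with probability at least $4^{-4}$, independently of the others. So this is a test space.

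With probability $3/4$ we have $\{a,b\}\in\chi$, and then $T_\chi$ does not extend $(a,b)$. By Lemma 4.3, $\{a,b\}\notin\Psi_{o_{ab}}$. So every member of $\Psi_{o_{ab}}$ has a vertex outside $\{a,b\}$.

Choose $x=\{c_1,c_2,c_3,a,b\}$ uniformly, one vertex from each part, and let $T$ be its nine switches. Then $o_{ab}\in\mathrm{True}(T)$. By Lemma 4.4, $x$ satisfies $\Psi_{o_{ab}}$ or contains a bad set, which must be all of $x$. Hence $1\le L/m+sL^2m^{-5}$. ∎

### 5.2 Covering All Tuples

Fix $q\ge2$. The switches are now the entries $(k,v,c)\in[q]\times[m]\times[m]$ of $q$ Boolean matrices. The entry $(k,v,c)$ lies in *row* $(k,v)$ and *column* $c$. A tuple $h\in[m]^q$ has the $q$ rows $(k,h_k)$. A column $c$ is *full for $h$* in $T$ if $(k,h_k,c)\in T$ for all $k$. The set $T$ *covers* $h$ if some column is full for $h$.

**Theorem 5.2.** *Suppose a switch program has an atom $o$ such that $o\in\mathrm{True}(T)$ whenever $T$ covers all tuples, and $o\notin\mathrm{True}(T)$ whenever $T$ covers all but exactly one. Then its size is $\tilde\Omega(m^{q+1})$.*

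We show that each tuple needs $\tilde\Omega(m)$ gates, and that these can be chosen so that few tuples share a gate. The choice matters. A single gate can have bad sets for every tuple, so we count only gates at which a *first* defect really occurs, and only the earliest of those.

*Proof.* We may assume $s\le m^{q+1}$. Put $l=q(2q+2)$.

*Step 1: a test space for each tuple $h$.* The terms are the sets of at most $l$ entries in the rows of $h$ that contain no full column. Put $W_e=\{e\}$ for $e$ in these rows, and $W_e=\emptyset$ otherwise. In each column independently, delete one of the $q$ entries in the rows of $h$, uniformly at random. Let $\chi$ consist of the terms with no deleted entry.

In a sunflower, the core and each petal share a column with at most $ql$ petals. So $\Omega(r)$ petals are column-disjoint from each other and from the core. Each of them survives with probability at least $q^{-l}$, independently. This is therefore a test space, with constants independent of $h$. We mark its objects with $h$.

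With probability $1-o(1)$, each row of $h$ loses some entry, and then $T_\chi$ covers every tuple except $h$. Lemma 4.3 gives $\emptyset\notin\Psi^h_o$.

*Step 2: positive inputs.* Let $x=T$ contain each entry independently with probability $p$, where $p^q=(q+1)\ln m/m$. Some tuple is uncovered with probability at most $1/m$. The probability that $x$ contains a bad set with more than $l$ entries, for any tuple and gate, is at most $m^qsL^2p^{l+1}=o(1)$. Let $X$ be the set of inputs for which neither happens.

Let $\mathcal D(h,z)$ be the event that slot $z$ is the first $h$-defect. There are at most $m^{4q+4}$ pairs $(h,z)$. Put $\delta=m^{-4q-5}$. As long as some $\mathcal D(h,z)\cap X$ is nonempty and has probability below $\delta$, remove it from $X$. Each pair is used at most once, so finally $\Pr[X]=1-o(1)$.

Call $z$ *live for $h$* if $\mathcal D(h,z)\cap X$ is now nonempty. This event then has probability at least $\delta$.

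*Step 3: assigning gates to tuples.* Let $\mathrm{Col}(h,w)$ be the set of columns that are full in some $h$-bad set of $w$ with at most $l$ entries. It has at most $lL^2$ elements. By Lemma 4.4, if the first $h$-defect of $x\in X$ is at gate $w$, then some column of $\mathrm{Col}(h,w)$ is full for $h$ in $x$.

Since $\emptyset\notin\Psi_o^h$, the input $x$ satisfies $\Psi^h_o$ with probability at most $Lp$. So with probability $1-o(1)$ it lies in $X$ and has an $h$-defect. Consequently more than

$$b=\lfloor 1/(4lL^2p^q)\rfloor=\tilde\Omega(m)$$

gates have a slot that is live for $h$.

For each such gate $w$, let $z(h,w)$ be its earliest live slot. *Assign* to $h$ the $b$ gates with the earliest $z(h,w)$. Let $\mathrm{Col}(h)$ be the union of their sets $\mathrm{Col}(h,w)$, so that $|\mathrm{Col}(h)|\,p^q\le1/4$. We obtain:

> (∗) If $w$ is assigned to $h$, and $x\in X$ has an $h$-defect at $z(h,w)$, then some column of $\mathrm{Col}(h)$ is full for $h$ in $x$.

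Indeed, the first $h$-defect of $x$ is a live slot no later than $z(h,w)$, so its gate is also assigned to $h$.

There are $m^qb$ assignments. It remains to show that a fixed gate $w$ is assigned to only polylogarithmically many tuples.

*Step 4: a small pattern for each assignment.* Suppose $w$ is assigned to $h$, and write $z(h,w)=(i(h),j(h),w)$. Choose an inclusion-maximal set $\sigma_h$ of entries such that the event

$$\mathcal G_h=\mathcal D(h,z(h,w))\cap X\cap\{x\supseteq\sigma_h\}$$

has probability at least $\delta p^{|\sigma_h|/2}$. The empty set meets this bound, so $\sigma_h$ exists.

From $\Pr[\mathcal G_h]\le p^{|\sigma_h|}$ we get $p^{|\sigma_h|/2}\ge\delta$. Thus $|\sigma_h|$ is bounded by a constant, and $\Pr[\mathcal G_h]\ge\delta^2$. By maximality,

$$\Pr[e\in x\mid\mathcal G_h]\le\sqrt p\qquad\text{for all }e\notin\sigma_h.\tag{2}$$

Moreover, $\sigma_h$ does not satisfy $\Phi^h_{w,j(h)}$, because the inputs in $\mathcal G_h$ do not.

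*Step 5: few tuples share $w$.* Let $S_h$ be the union of the minimal members of $\Phi^h_{w,j(h)}$, so $|S_h|\le lL$. Put $\rho=\lceil\log_2(4/\delta^2)\rceil=O(\log m)$. Associate with $h$ the set consisting of the entries of $\sigma_h$ and the $q$ row names of $h$. These sets are distinct and have constant size. By the Erdős–Rado bound, it suffices to show that they contain no sunflower with $\rho+\rho lL+1$ sets.

Suppose they do. Among its tuples, let $h^1,\dots,h^\rho$ be those with the largest values $i(h)$, and put $S=S_{h^1}\cup\dots\cup S_{h^\rho}$. Among the other $\rho lL+1$ tuples, some $h^0$ has a petal disjoint from $S$. Hence $\sigma_{h^0}\cap S\subseteq\sigma_{h^t}$ for all $t\in[\rho]$.

Condition on $\mathcal G_{h^0}$. By (2), with probability at least $1/2$ we have $x\cap S\subseteq\sigma_{h^0}$. For such an $x$ and every $t\in[\rho]$:

- $x\cap S_{h^t}\subseteq\sigma_{h^t}$, so $x$ does not satisfy $\Phi^{h^t}_{w,j(h^t)}$;
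- $w\in Z_{i(h^0)}(x)\subseteq Z_{i(h^t)}(x)$.

So $x$ has an $h^t$-defect at $z(h^t,w)$. By (∗), with unconditional probability at least $\delta^2/2$, every $h^t$ has a full column $c_t\in\mathrm{Col}(h^t)$ in $x$.

We bound the same probability from above by summing over $c_1,\dots,c_\rho$ in turn. If $c_t$ differs from the earlier columns, it requires $q$ new entries. If it repeats one of them, it still requires one new entry, since $h^t$ has a row that no other tuple of the sunflower has. The sum is therefore at most

$$(1/4+\rho p)^\rho\le2^{-\rho}\le\delta^2/4.$$

This contradiction finishes the proof. ∎

## 6. Lower Bounds for Ontologies

### 6.1 Test Programs

Fix $\mathcal O$ and distinct DL-atoms $I_e$ ($e\in\mathcal E$) and $H_y$ ($y\in Y$), called *inputs* and *hypotheses*, whose predicates occur in no head of $\Pi$. By Lemma 3.1, no satisfiable set $\mathcal O\cup S$ entails such an atom outside $S$.

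Write $I(T)=\{I_e:e\in T\}$. Say that $T$ *refutes* $y$ if $\mathcal O\cup I(T)\models\neg H_y$. Let $\mathcal P_0$ consist of the rules

$$I_e\leftarrow x_e,\qquad H_y\leftarrow\mathbf{not}\,u_y,\qquad u_y\leftarrow\mathbf{not}\,H_y,\qquad o\leftarrow(u_y)_{y\in Y}.$$

The program $\mathcal P(T,U)$ adds the facts $x_e$ for $e\in T$, and the rules $x_e\leftarrow\mathbf{not}\,\bar x_e$ and $\bar x_e\leftarrow\mathbf{not}\,x_e$ for $e\in U\setminus T$.

**Lemma 6.1.** *Suppose that $\mathcal O\cup I(U)\cup\{H_y:T\text{ does not refute }y\}$ is satisfiable. Then $(\mathcal O,\mathcal P(T,U))$ is admissible, the DL-atoms in $\mathbf P_\omega$ are those of $I(T)$, and $o\in\mathbf P_\omega$ iff $T$ refutes every $y$.*

*Proof.* Define two sets.

- $P$ contains $x_e$ and $I_e$ for $e\in T$, the $u_y$ for refuted $y$, and $o$ if every $y$ is refuted.
- $N$ contains $x_e$ and $I_e$ for $e\in U$, the $\bar x_e$ for $e\in U\setminus T$, the $H_y$ for unrefuted $y$, all $u_y$, and $o$.

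Then $P\subseteq N$, and $\mathcal O\cup N$ is satisfiable. So entailment adds no atom to a subset of $N$, and no such subset entails the negation of a member of $N$. Inspecting the rules gives $\Gamma(N)=\Gamma'(N)=P$ and $\Gamma(P)=N$.

It also gives $\Gamma'(S)=N$ whenever $I(T)\subseteq S\subseteq P$, since the rule for $H_y$ is then deleted exactly for refuted $y$. Thus $P$ is a fixpoint of $\Gamma\Gamma'$, and $I(T)\subseteq\mathbf P_\omega\subseteq P$. It follows that $\mathbf N_\omega=N$ and $\mathbf P_\omega=\Gamma(N)=P$. ∎

In $\mathcal P(T,U)^d\cup Q$, the atoms $x_e$ and $x_e^d$ are both true, both undefined or both false, according as $e\in T$, $e\in U\setminus T$ or $e\notin U$. Their definitions involve nothing from $Q$. After identifying them, $\mathcal P_0^d\cup Q$ is a switch program, and $\mathrm{True}(T,U)$ gives its atoms that are true in $\mathcal P(T,U)^d\cup Q$.

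Take the switches of Section 5.2 and $Y=[m]^k$, with $k\in\{1,2\}$. We say that $\mathcal O$ *encodes $q$-covering* if $\mathcal O\cup I(\mathcal E)$ is satisfiable, and $T$ refutes $y$ iff $T$ covers every tuple beginning with $y$.

**Lemma 6.2.** *If $\mathcal O$ encodes $q$-covering, every translation $Q$ of $\mathcal O$ has size $\tilde\Omega(m^{q+1})$.*

*Proof.* If $T$ covers all tuples, Lemma 6.1 applies with $U=\mathcal E$ and gives $o\in\mathrm{True}(T)$.

If $T$ covers all but one, exactly one hypothesis is unrefuted. Lemma 6.1 then applies with $U=T$ and gives $o\notin\mathrm{True}(T,T)$. By (1), $o\notin\mathrm{True}(T)$.

The switch program has size $|Q|+O(m^2)$, so Theorem 5.2 gives the claim. ∎

### 6.2 Direct Encodings

**Theorem 6.3.** *There are fixed TBoxes in $\mathcal{ELH}_\bot$, $\mathcal{ELH}^r_\bot$ and $\mathcal{RL}^\sqcap$ whose translations have worst-case size $\tilde\Omega(n^3)$, $\tilde\Omega(n^4)$ and $\tilde\Omega(n^5)$, respectively.*

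*Proof.* Let $\Delta=[m+1]$, and assert $\mathit{Next}(d,d+1)$ for $d\in[m]$. We encode $q$-covering for $q=2,3,4$. The role $E_k$ holds the $k$-th matrix, and $c$ always denotes the column. In each case, no contradiction arises without a hypothesis.

*Case $q=2$.* The inputs are $E_1(c,a)$ and $E_2(d,c)$, and the hypotheses are $A(a)$. Assert $G(m+1)$ and $\mathit{First}(1)$, and take

$$\exists E_2.\exists E_1.A\sqcap\exists\mathit{Next}.G\sqsubseteq G,\qquad G\sqcap\mathit{First}\sqsubseteq\bot.$$

Under the hypothesis $A(a)$, the atom $G(d)$ follows iff $(a,d),\dots,(a,m)$ are all covered.

*Case $q=3$.* The inputs are $E_1(c,a)$, $E_2(c,b)$ and $E_3(d,c)$, and the hypotheses are $R(a,b)$. Replace the first axiom above by

$$\exists R.\top\sqsubseteq A,\qquad\mathrm{ran}(R)\sqsubseteq B,\qquad\exists E_3.(\exists E_1.A\sqcap\exists E_2.B)\sqcap\exists\mathit{Next}.G\sqsubseteq G.$$

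Under $R(a,b)$, the atom $G(1)$ follows iff $(a,b,d)$ is covered for all $d$.

*Case $q=4$.* The inputs are $E_1(c,a)$, $E_2(b,c)$, $E_3(d,c)$ and $E_4(c,d')$, and the hypotheses are $R(a,b)$. Assert $\mathit{Id}(d,d)$ and $\mathit{Prev}(d+1,d)$ for $d\in[m]$, as well as $\mathit{Wrap}(m+1,1)$, $\mathit{Last}(m+1)$ and $G(1,1)$. Take

$$E_3\circ\big((E_1\circ R\circ E_2)\sqcap\mathit{Id}\big)\circ E_4\sqsubseteq K,\qquad(G\sqcap K)\circ\mathit{Next}\sqsubseteq G,$$

$$\mathit{Prev}\circ G\circ\mathit{Wrap}\sqsubseteq G,\qquad\mathit{Last}\sqcap\exists G.\top\sqsubseteq\bot.$$

Under $R(a,b)$, the atom $K(d,d')$ follows iff $(a,b,d,d')$ is covered. The role $G$ runs through the pairs in lexicographic order, and reaches $(m+1,1)$ iff $K$ holds on all of $[m]^2$.

Lemma 6.2 gives the three bounds. ∎

The TBox for $q=3$ lies in both OWL 2 EL and OWL 2 RL.

### 6.3 Encodings in $\mathcal{EL}^+$

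Let $\mathcal T_*$ consist of the five axioms

$$R\sqsubseteq S,\qquad S\circ S\sqsubseteq S,\qquad\mathit{Push}_i\circ S\circ\mathit{Pop}_i\sqsubseteq S\ \ (i=0,1),\qquad\mathit{Start}\sqcap\exists S.\mathit{End}\sqsubseteq\bot.$$

We describe an ABox as a graph with one start node and one end node. Each edge is neutral, or pushes or pops one of $O(m)$ symbols. Encode the symbols by bit strings of equal length $O(\log m)$. A push edge becomes a path of $\mathit{Push}$ assertions through fresh individuals. A pop edge becomes a path of $\mathit{Pop}$ assertions, with the bits in reverse order. A neutral edge becomes an $S$ assertion. Finally, assert $S(v,v)$ for every individual, and $\mathit{Start}$ and $\mathit{End}$ for the two distinguished nodes.

The role inclusions form the grammar of balanced brackets. So, by Lemma 3.1, a set of $R$-atoms between nodes is inconsistent with the ontology iff, with these atoms as further neutral edges, some walk leads from start to end with an initially and finally empty stack.

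Both graphs below have $O(m)$ nodes and edges. They need $O(m\log m)$ individuals, so we can take $m=\Theta(n/\log n)$ and pad with unused individuals.

Both contain two sets of $m$ nodes, written $a$ and $b$, with hypotheses $R(a,b)$. They also contain *probes*. The probe for a symbol $c$ has the edges

$$c^0\xrightarrow{\text{push }c}c^1,\qquad c^2\xrightarrow{\text{pop }c}c^3$$

and the inputs $R(c^1,a)$ and $R(b,c^2)$ for all $a$ and $b$.

Suppose $R(a,b)$ is the only hypothesis present. A walk entering at $c^0$ can leave the probes only at $c^3$, with its stack unchanged. It can do so iff both $R(c^1,a)$ and $R(b,c^2)$ are present. Without a hypothesis, no probe can be crossed.

**Theorem 6.4.** *Translations for the $\mathcal{EL}^+$ TBox $\mathcal T_*$ have worst-case size $\tilde\Omega(n^4)$.*

*Proof.* Take a probe for each column $c$; its inputs represent the entries $(1,a,c)$ and $(2,b,c)$. Add a node $z$ with a neutral edge from every $c^3$. For $d\in[m]$, add

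$$v_d\xrightarrow{\text{push }d}v'_d,\qquad z\xrightarrow{\text{pop }d}v_{d+1},$$

and let the input $R(v'_d,c^0)$ represent $(3,d,c)$. The start is $v_1$ and the end is $v_{m+1}$.

Under $R(a,b)$, a walk from $v_d$ can continue only to $v_{d+1}$, and can do so iff $(a,b,d)$ is covered. So the ontology encodes 3-covering, and Lemma 6.2 applies. ∎

**Theorem 6.5.** *Oracles for $\mathcal T_*$ have worst-case size $\tilde\Omega(n^5)$.*

*Proof.* Use the switches of Section 5.1, with $a\in V_4$ and $b\in V_5$. Take a probe for each $c\in V_1\cup V_2\cup V_3$; its inputs represent the edges $ca$ and $bc$. For $c\in V_1$, add

$$\mathit{start}\xrightarrow{\text{push }c}c^0,\qquad c^4\xrightarrow{\text{pop }c}\mathit{end}.$$

For $c_i\in V_i$, the inputs $R(c_1^3,c_2^0)$, $R(c_2^3,c_3^0)$ and $R(c_3^3,c_1^4)$ represent the edges $c_1c_2$, $c_2c_3$ and $c_3c_1$.

A successful walk pushes some $c_1$, crosses the probes of $c_1,c_2,c_3$, and pops the same $c_1$. Hence $\mathcal O\cup I(\mathcal E)$ is satisfiable, and $\mathcal O\cup I(T)\models\neg R(a,b)$ iff $T$ extends $(a,b)$.

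Apply Lemma 6.1 with $Y=\emptyset$ and $U=\mathcal E$. By condition 2 of Definition 2.1, $NR(a,b)\in\mathrm{True}(T)$ iff $T$ extends $(a,b)$. Theorem 5.1 now gives $|Q|+O(m^2)=\tilde\Omega(m^5)$. ∎

**Corollary 6.6.** *Consider a scheme that maps each $\mathcal{EL}^+$ TBox to a finite set of normal rules with at most $v$ variables each, grounds them over $O(n)$ constants, and adds a ground program of size $O(n^3)$ that may depend on the ABox. If it always yields translations, then $v\ge4$. If it always yields oracles, then $v\ge5$, and five variables suffice.*

*Proof.* The ground size is $O(n^v+n^3)$, so Theorems 6.4 and 6.5 apply. In $Q_{\mathcal O}$, the arguments of the hypothesis add at most two variables to a rule of $\Pi$. ∎

## 7. Discussion and Conclusions

### 7.1 Related Work

Rule translations for Hybrid MKNF were given by Alferes et al. [2010] and Ivanov et al. [2013] for $\mathcal{EL}^+$, and by Costa et al. [2015] for OWL 2 QL. We know of no earlier lower bound on their size. Monotone circuits have been used to bound query rewritings [Kikot et al. 2012] and to rule out Datalog rewritings [Cuenca Grau et al. 2013]. Those results separate polynomial from superpolynomial size, whereas ours concern the degree of the polynomial.

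The idea that partial information forces monotonicity appears in [Bessiere et al. 2009] for unit propagation and in [Ikenmeyer et al. 2019] for hazard-free circuits. Section 3 is a rule form of the failed-literal test, for which Järvisalo and Korhonen [2014] give conditional time lower bounds. Bogaerts and Van den Broeck [2015] compile the well-founded semantics into circuits with polynomial overhead.

The lattice of Section 4 and the test inputs of Theorem 5.1 go back to Razborov [1985] and Alon and Boppana [1987], who prove $\tilde\Omega(m^k)$ bounds for $k$-cliques, with $k$ fixed, in acyclic monotone circuits. Cavalar and Oliveira [2025], building on Karchmer [1993], obtain a nearly cubic bound for triangles in cyclic monotone circuits with a single fixpoint. Lemmas 4.2–4.4 handle the two alternating fixpoints of the well-founded semantics.

The problem of Theorem 5.2 is the complement of the $q$-orthogonal-vectors problem in dimension $m$. For $q=2$ it asks whether a Boolean matrix product is all ones. The classical cubic monotone bound [Paterson 1975] concerns all $m^2$ entries of the product, while ours concerns this single bit. Counting first defects is in the spirit of Haken [1995]. Discarding light events and passing to a maximal over-represented pattern are familiar from lifting theorems [Garg et al. 2018]. Comparing vertex names on a stack is a standard device for context-free reachability [Chatterjee et al. 2018].

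### 7.2 Conclusions

Doubling a knowledge base costs a constant factor, but enforcing coherence by rules can cost a factor of nearly $n^2$. This already happens in the common part of OWL 2 EL and OWL 2 RL, and when only the well-founded MKNF model has to be preserved.

Our bounds concern the ground size of rules compiled independently of the user's program. They do not bound the time of an individual goal-directed query, or of an external reasoner. The role inclusions of $\mathcal T_*$ are allowed in $\mathcal{EL}^+$, but violate the regularity condition of OWL 2.

One entry of Theorem 2.2 is not tight. For $\mathcal{EL}^+$ translations that need not answer classically negated queries, we have only shown that the exponent lies between four and five.

## References

- Alferes, J. J., Knorr, M., and Swift, T. 2010. Query-driven procedures for hybrid MKNF knowledge bases. arXiv preprint, to which our remarks refer. Journal version: *ACM TOCL* 14(2), 2013.
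- Alon, N. and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.
- Baader, F., Brandt, S., and Lutz, C. 2005. Pushing the EL envelope. *IJCAI*.
- Bessiere, C., Katsirelos, G., Narodytska, N., and Walsh, T. 2009. Circuit complexity and decompositions of global constraints. *IJCAI*.
- Bogaerts, B. and Van den Broeck, G. 2015. Knowledge compilation of logic programs using approximation fixpoint theory. *TPLP* 15.
- Cavalar, B. and Oliveira, I. 2025. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.
- Chatterjee, K., Choudhary, B., and Pavlogiannis, A. 2018. Optimal Dyck reachability for data-dependence and alias analysis. *POPL*.
- Costa, N., Knorr, M., and Leite, J. 2015. Next step for NoHR: OWL 2 QL. *ISWC*.
- Cuenca Grau, B., Motik, B., Stoilos, G., and Horrocks, I. 2013. Computing Datalog rewritings beyond Horn ontologies. *IJCAI*.
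- Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- Garg, A., Göös, M., Kamath, P., and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. *STOC*.
- Haken, A. 1995. Counting bottlenecks to show monotone P ≠ NP. *FOCS*.
- Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *J. ACM* 66.
- Ivanov, V., Knorr, M., and Leite, J. 2013. A query tool for EL with non-monotonic rules. *ISWC*.
- Järvisalo, M. and Korhonen, J. 2014. Conditional lower bounds for failed literals and related techniques. *SAT*.
- Karchmer, M. 1993. On proving lower bounds for circuit size. *Structure in Complexity Theory*.
- Kikot, S., Kontchakov, R., Podolskii, V., and Zakharyaschev, M. 2012. Exponential lower bounds and separation for query rewriting. *ICALP*.
- Knorr, M., Alferes, J. J., and Hitzler, P. 2011. Local closed world reasoning with description logics under the well-founded semantics. *Artif. Intell.* 175.
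- Krötzsch, M. 2011. Efficient rule-based inferencing for OWL EL. *IJCAI*.
- Liu, F. and You, J.-H. 2017. Three-valued semantics for hybrid MKNF knowledge bases revisited. *Artif. Intell.* 252.
- Motik, B. and Rosati, R. 2010. Reconciling description logics and rules. *J. ACM* 57.
- Paterson, M. 1975. Complexity of monotone networks for Boolean matrix product. *Theor. Comput. Sci.* 1.
- Razborov, A. 1985. Lower bounds for the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* 31.
- Sheela, A. R. N., De Grancey, F., Rey, C., and Charpenay, V. 2026. Hybrid MKNF for aeronautics applications: usage and heuristics. arXiv:2601.04273.
- Van Gelder, A. 1989. The alternating fixpoint of logic programs with negation. *PODS*.
- Van Gelder, A., Ross, K., and Schlipf, J. 1991. The well-founded semantics for general logic programs. *J. ACM* 38.
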